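# A sharp comparison of the GSS and MGSSP preconditioners for nonsymmetric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a scalar factor, the modified generalized shift-splitting (MGSSP) preconditioner is the generalized shift-splitting (GSS) preconditioner with both shifts halved. We determine exactly how their GMRES iteration counts can differ on the same saddle point problem with a positive definite (1,1) block. The shifts are positive, GMRES is unrestarted, and the preconditioner is applied exactly and on the right. Residuals are minimized in the norm weighted by the inverse shifts, which gives ordinary GMRES when the two shifts are equal. For every relative tolerance in $(0,1)$, some problem takes $k$ steps with MGSSP and $\ell$ steps with GSS if and only if $k\le \ell\le L(k)$, where $L(k)$ is given by a weighted Chebyshev polynomial. We prove that $2k<L(k)\le\min\{3k,\lceil 2k+2k^{1/3}\rceil\}$ and that $L(k)=2k+(\tau+o(1))(3k)^{1/3}$, where the constant $\tau>0$ is defined by a conformal map. Corresponding results hold when the shifts are divided by any $\theta>1$. For shifts that are not proportional, no problem-independent comparison of the residuals exists.

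## 1 Introduction

Discretizations of incompressible flow and of many other constrained problems [1] lead to saddle point systems

$$
\mathcal Au=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}u=b. \tag{1}
$$

Here $A\in\mathbb R^{m\times m}$ has a positive definite symmetric part, and $B\in\mathbb R^{m\times n}$ with $n\le m$. The system is nonsingular exactly when $B$ has full column rank. We assume that $b\neq0$ and that (1) is consistent.

The shift-splitting of Bai, Yin and Su [2] was applied to (1) by Cao, Du and Niu [3]. Chen and Ma [4] and Cao, Li and Yao [5] allowed different shifts in the two blocks, which gives the GSS preconditioner

$$
\mathcal P_{GSS}=\frac12\begin{pmatrix}\alpha I+A&B\\-B^T&\beta I\end{pmatrix}.
$$

Extending work of Huang and Su [6], Huang, Wang, Xu and Cui [7] proposed the MGSSP preconditioner

$$
\mathcal P_{MGSSP}=\begin{pmatrix}\alpha I+2A&2B\\-2B^T&\beta I\end{pmatrix}.
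$$

In every GMRES table of [7], MGSSP needs fewer steps than GSS with the same $\alpha$ and $\beta$. Both preconditioners are scalar multiples of members of the family

$$
\mathcal P_t=\Omega+t\mathcal A,\qquad \Omega=\operatorname{diag}(\alpha I,\beta I),\qquad t>0,
$$

with $t=1$ and $t=2$, respectively. Parameterized families of this kind have since been studied for larger block systems [8, 9].

The analyses in [7, 8, 9] establish convergence of the stationary iterations and enclose the preconditioned spectra. Such enclosures cannot order two GMRES runs, since eigenvalues alone do not determine GMRES convergence [10]. We therefore ask: *is MGSSP at least as fast as GSS on every problem, and how many steps can it save?*

We answer both questions in the setting described in the abstract, for $\mathcal P_\theta$ and $\mathcal P_1$ with any $\theta>1$. The pairs $(k,\ell)$ of iteration counts that occur are exactly those with $k\le\ell\le L_\theta(k)$. The function $L_\theta$ does not depend on $\alpha$, $\beta$ or the tolerance. It satisfies

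$$
\theta k<L_\theta(k)\le\lceil\theta(k+k^{1/3})\rceil,\qquad
L_\theta(k)=\theta k+(\tau+o(1))\Big(\frac{(\theta^3-\theta)k}{2}\Big)^{1/3}\quad(k\to\infty),
$$

where $\tau>0$ is independent of $\theta$. For every $\ell\ge k$ we also find the best constant comparing the residual of $\mathcal P_1$ at step $\ell$ with that of $\mathcal P_\theta$ at step $k$.

The closest earlier result known to us is due to Grimm [11]. For symmetric normal equations, he bounds the iteration count of a shift-and-invert method by that of conjugate gradients. Our easy inequality $k\le \ell$ carries this idea to nonnormal matrices by means of von Neumann's inequality. We know of no earlier result that gives the reverse bound or describes the attainable pairs.

The reverse bound leads to the incomplete polynomials of Lorentz [12] and the constrained Chebyshev polynomials of Saff, Varga and Lachance [13, 14]. Once this connection is made, their theory accounts for the leading term $\theta k$. The second term requires a scaling limit of these polynomials at a soft edge, which we prove using the comb representations surveyed by Eremenko and Yuditskii [15]. For scaling limits of unweighted Chebyshev polynomials at a hard edge, and for Lubinsky's limit in the bulk, see Buchecker and Eichinger [16].

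Section 2 describes the residuals and defines $L_\theta$. Section 3 proves the comparison inequalities, and Section 4 proves that they are sharp. Section 5 analyzes $L_\theta$. Section 6 contains examples, and Section 7 concludes.

Throughout, $\Pi_j$ denotes the real polynomials of degree at most $j$, and $\mathbb H$ is the open upper half-plane. For a function $F$ we write $\|F\|=\max_{[-1,1]}|F|$.

## 2 The preconditioned GMRES method and a weighted Chebyshev problem

Let $\alpha,\beta>0$. We apply full GMRES to (1) in exact arithmetic, with right preconditioner $\mathcal P_t$ and zero initial guess. Another initial guess only replaces $b$ by the initial residual. The method minimizes $\|\Omega^{-1/2}r\|_2$, where $r$ is the true residual. Denote the minimum at step $j$ by $\rho_j(t)$; the initial value $\rho_0$ does not depend on $t$. For a tolerance $\varepsilon\in(0,1)$, set

$$
\mathrm{IT}(t)=\min\{j:\rho_j(t)\le\varepsilon\rho_0\}.
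$$

Define

$$
K=\Omega^{-1/2}\mathcal A\Omega^{-1/2},\qquad v=\Omega^{-1/2}b,\qquad
\mathcal R_j(t)=\Big\{\frac{q(z)}{(1+tz)^j}:q\in\Pi_j,\ q(0)=1\Big\}.
$$

The matrix $K+K^T$ is positive semidefinite.

**Lemma 2.1.** *We have $\rho_j(t)=\min_{R\in\mathcal R_j(t)}\|R(K)v\|_2$, and $\mathrm{IT}(t)$ is finite.*

**Proof.** We have $\Omega^{-1/2}\mathcal A\mathcal P_t^{-1}\Omega^{1/2}=K(I+tK)^{-1}$. The polynomials of degree at most $j$ in $z/(1+tz)$ with constant term $1$ form exactly the set $\mathcal R_j(t)$. This gives the formula.

Since $K+K^T$ is semidefinite, $K$ and $K^T$ have the same null space, so $K$ is invertible on its range. This range contains $v$. Hence $q(K)v=0$ for some polynomial $q$ with $q(0)=1$. ∎

We use von Neumann's inequality in its half-plane form, which follows from the form for contractions by the Cayley transform.

**Lemma 2.2** ([17]). *If $K+K^*$ is positive semidefinite and the rational function $g$ is bounded on $\operatorname{Re}z\ge0$, then $\|g(K)\|_2\le\sup_{y\in\mathbb R}|g(iy)|$.*

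For integers $1\le k\le\ell$, put $d=\ell-k$ and

$$
\mathcal W_{\ell,k}=\{(1-x^2)^{k/2}p(x):p\in\Pi_d\}.
$$

Among the elements with $p$ monic of degree $d$, exactly one has least norm. Let $T=T_{\ell,k}$ be this element divided by its norm. By the alternation theorem there are points

$$
1>\xi_0>\dots>\xi_d>-1\qquad\text{with}\qquad T(\xi_r)=(-1)^r .
$$

The derivative $T'$ is $(1-x^2)^{k/2-1}$ times a polynomial of degree $d+1$. The $\xi_r$ are therefore all the critical points in $(-1,1)$, and $T$ decreases strictly from $1$ to $0$ on $[\xi_0,1]$. Uniqueness gives $T(-x)=(-1)^dT(x)$, so $\xi_{d-r}=-\xi_r$. We write $\xi_{\ell,k}$ for $\xi_0$.

**Lemma 2.3.** *Let $\xi_{\ell,k}<x<1$. There are positive numbers $\nu_0,\dots,\nu_d$ with sum $1$ such that*

$$
F(x)^2\le T(x)^2\sum_{r=0}^d\nu_rF(\xi_r)^2\le T(x)^2\|F\|^2\qquad(F\in\mathcal W_{\ell,k}). \tag{2}
$$

*Consequently, $\xi_{\ell,k}$ is the largest point of $[-1,1]$ at which a nonzero element of $\mathcal W_{\ell,k}$ can attain its maximum modulus. It is nondecreasing in $\ell$.*

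**Proof.** Lagrange interpolation of $p$ gives $F(x)=\sum_r(-1)^r\lambda_rF(\xi_r)$, where the $\lambda_r$ are positive and independent of $F$. Taking $F=T$ shows that $\sum_r\lambda_r=T(x)$. Now (2) follows from the Cauchy–Schwarz inequality with $\nu_r=\lambda_r/T(x)$. The remaining claims follow from $T(x)<1$ and $\mathcal W_{\ell,k}\subset\mathcal W_{\ell+1,k}$. ∎

For $\theta>1$, let $x_\theta=\sqrt{1-\theta^{-2}}$ and define

$$
E_\theta(\ell,k)=\frac1{T_{\ell,k}(\max\{x_\theta,\xi_{\ell,k}\})},\qquad
L_\theta(k)=\min\{\ell\ge k:\xi_{\ell,k}\ge x_\theta\}. \tag{3}
$$

Then $E_\theta(\ell,k)>1$ for $\ell<L_\theta(k)$, and $E_\theta(\ell,k)=1$ for $\ell\ge L_\theta(k)$. Theorem 5.1 shows that $L_\theta(k)$ is finite.

## 3 Comparison of the residuals for nonsingular and singular problems

We convert a residual function for $\mathcal P_\theta$ into one for $\mathcal P_1$ by multiplying it by an element of

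$$
\mathcal M_{\ell,k}=\Big\{g(z)=\frac{(1+\theta z)^kh(z)}{(1+z)^\ell}:h\in\Pi_d,\ h(0)=1\Big\}.
$$

The next two lemmas provide a multiplier that is small on the imaginary axis.

**Lemma 3.1.** *For $0\le y\le\infty$, put $x=x_\theta/\sqrt{1+y^2}$. If $g\in\mathcal M_{\ell,k}$ has even $h$, then $|g(\pm iy)|=|F(x)|$ for some $F\in\mathcal W_{\ell,k}$ that has the parity of $d$ and satisfies $F(x_\theta)=1$. Every such $F$ arises in this way.*

**Proof.** With $c=x/x_\theta$, we have

$$
\frac{|1+i\theta y|^2}{1+y^2}=\theta^2(1-x^2),\qquad
\frac{y^{2j}}{(1+y^2)^{d/2}}=(1-c^2)^jc^{d-2j}\quad(0\le2j\le d).
$$

The last expressions form a basis of the polynomials in $\Pi_d$ with the parity of $d$. Hence $p(x)=h(iy)(1+y^2)^{-d/2}$ defines a bijection between even $h\in\Pi_d$ and such polynomials $p$. Set $F=\theta^k(1-x^2)^{k/2}p$. Then $|F(x)|=|g(\pm iy)|$ and $F(x_\theta)=h(0)$. ∎

**Lemma 3.2.** *There is $g\in\mathcal M_{\ell,k}$ with even $h$ such that $\sup_y|g(iy)|\le E_\theta(\ell,k)$.*

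**Proof.** If $x_\theta\ge\xi_{\ell,k}$, apply Lemma 3.1 to $F=T/T(x_\theta)$. Otherwise choose $\theta'>\theta$ with $x_{\theta'}=\xi_{\ell,k}$. The first case gives a multiplier for $\theta'$ that is bounded by $1$. The same $h$ works for $\theta$, because $|1+i\theta y|\le|1+i\theta'y|$. ∎

**Theorem 3.1.** *Let $A$ be positive definite, let $B$ have any rank, and let $\alpha,\beta>0$ and $\theta>1$. For the GMRES method of Section 2 and all $1\le k\le\ell$,*

$$
\rho_k(\theta)\le\rho_k(1),\qquad \rho_\ell(1)\le E_\theta(\ell,k)\,\rho_k(\theta). \tag{4}
$$

*Hence, for every tolerance $\varepsilon\in(0,1)$,*

$$
\mathrm{IT}(\theta)\le \mathrm{IT}(1)\le L_\theta(\mathrm{IT}(\theta)). \tag{5}
$$

*If GMRES minimizes the Euclidean norm instead, then (4) holds for the Euclidean residual norms with both right-hand sides multiplied by $\chi=\sqrt{\max\{\alpha/\beta,\beta/\alpha\}}$.*

**Proof.** Multiplication by $((1+z)/(1+\theta z))^k$ maps $\mathcal R_k(1)$ into $\mathcal R_k(\theta)$, and this function is bounded by $1$ on the imaginary axis. Multiplication by the function of Lemma 3.2 maps $\mathcal R_k(\theta)$ into $\mathcal R_\ell(1)$.

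In each case, let $g$ be the multiplier and let $R$ be the minimizer in Lemma 2.1. Then

$$
\|g(K)R(K)v\|_2\le\|g(K)\|_2\,\|R(K)v\|_2,
$$

so Lemma 2.2 gives (4). The first inequality in (4) gives the lower bound in (5). The second, with $k=\mathrm{IT}(\theta)$ and $\ell=L_\theta(k)$, gives the upper bound.

In the Euclidean case the residuals are $R(\mathcal A\Omega^{-1})b$. The same argument applies, since

$$
\|g(\mathcal A\Omega^{-1})\|_2=\|\Omega^{1/2}g(K)\Omega^{-1/2}\|_2\le\chi\|g(K)\|_2. \qquad ∎
$$

**Remark 3.1.** The proof of (4) uses only that $\Omega$ is Hermitian positive definite and that $\mathcal A+\mathcal A^*$ is positive semidefinite. It remains valid for complex matrices and complex residual polynomials. In particular, it covers matrix-valued shifts and a positive semidefinite (2,2) block.

## 4 Sharpness of the comparison

We construct extremal problems from weighted sets of nodes. A *model* is a finite set of nodes

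$$
\zeta\in(0,\infty)\cup\{iy:0\le y\le\infty\}
$$

with weights $w_\zeta>0$. Its *order* $N$ is the number of nodes, where each $iy$ with $0<y<\infty$ is counted twice. Put

$$
\mu_j(t)=\min_{R\in\mathcal R_j(t)}\sum_\zeta w_\zeta|R(\zeta)|^2 .
$$

A nonzero function in $\Pi_j/(1+tz)^j$ has at most $j$ zeros on the Riemann sphere, and its nonreal zeros come in conjugate pairs. The quadratic form above is therefore positive definite on this space when $j<N$.

**Lemma 4.1.** *Let $\alpha,\beta>0$, and let a model of order $N$ have at least one positive node and at least one node $iy$. Then there are problems (1), depending on $\eta>0$, with $A$ nonsymmetric positive definite and $B$ of full column rank, such that*

$$
\lim_{\eta\to0}\rho_j(t)^2=\mu_j(t)\qquad(0\le j<N,\ t>0).
$$

**Proof.** To a positive node $\zeta$ and to a node $iy$ we assign, respectively, the blocks

$$
\begin{pmatrix}\zeta&\eta\\-\eta&\zeta\end{pmatrix},\qquad
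\begin{pmatrix}\eta&\sigma\\-\sigma&0\end{pmatrix}.
$$

Here $\sigma=y$ for $0<y<\infty$, $\sigma=\eta$ for $y=0$, and $\sigma=1/\eta$ for $y=\infty$. Let $K$ be the direct sum of the blocks, and let $v$ have the component $(\sqrt{w_\zeta},0)^T$ in the block of $\zeta$. Move the second coordinates of the blocks of the second kind to the end. Then $\mathcal A=\Omega^{1/2}K\Omega^{1/2}$ and $b=\Omega^{1/2}v$ define a problem of the required form.

As $\eta\to0$, each block of $(I+tK)^{-1}$ tends to a real normal matrix with eigenvalues $1/(1+t\zeta)$ and its conjugate. Every $R\in\Pi_j/(1+tz)^j$ is a real polynomial in $1/(1+tz)$, so

$$
\|R(K)v\|_2^2\to\sum_\zeta w_\zeta|R(\zeta)|^2.
$$

These quadratic forms on a fixed finite-dimensional space have a positive definite limit. Their minima on the hyperplane $R(0)=1$ therefore converge. ∎

**Lemma 4.2.** *Let $1\le k\le j<L_\theta(k)$. There are models of order $j+1$, depending on $\Lambda\ge1$, that have nodes of both kinds, have no node at $0$, and satisfy*

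$$
\mu_k(\theta)\le1,\qquad \mu_{j+1}(1)=0,\qquad
\lim_{\Lambda\to\infty}\mu_{k-1}(\theta)=\infty,\qquad
\lim_{\Lambda\to\infty}\mu_j(1)=E_\theta(j,k)^2 .
$$

**Proof.** Write $E=E_\theta(j,k)$. Since $\xi_{j,k}<x_\theta$, Lemma 2.3 for $\mathcal W_{j,k}$ provides points $\xi_r$ and numbers $\nu_r$ at $x=x_\theta$. Define $y_r\in(0,\infty]$ by $x_\theta/\sqrt{1+y_r^2}=|\xi_r|$.

Replacing a real polynomial $h$ by its even part does not increase $|h(iy)|$. Hence Lemma 3.1 and (2) give

$$
\sum_r\nu_r|g(iy_r)|^2\ge E^2\qquad(g\in\mathcal M_{j,k}). \tag{6}
$$

Let

$$
R_0(z)=(1+\theta z)^{-k}\prod_{s=1}^k(1-z/s).
$$

Give each of the nodes $1,\dots,k$ the weight $\Lambda$. Give $iy_r$ the weight $\nu_r/|R_0(iy_r)|^2$, adding the weights of coincident nodes. By the symmetry of the $\xi_r$, the order is $k+(j-k+1)=j+1$.

Testing with $R_0$ gives $\mu_k(\theta)\le1$. Some element of $\mathcal R_{j+1}(1)$ vanishes at all nodes, so $\mu_{j+1}(1)=0$. The nodes $1,\dots,k$ alone give $\mu_{k-1}(\theta)\ge c\Lambda$ with $c>0$.

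Testing with $gR_0$, where $g$ comes from Lemma 3.2, gives $\mu_j(1)\le E^2$. The minimizers are then bounded for $\Lambda\ge1$, because the form for $\Lambda=1$ is positive definite. Any limit point of the minimizers as $\Lambda\to\infty$ vanishes at $1,\dots,k$. It therefore equals $gR_0$ for some $g\in\mathcal M_{j,k}$. By (6), $\liminf\mu_j(1)\ge E^2$. ∎

**Theorem 4.1.** *Fix $\alpha,\beta>0$, $\theta>1$ and $\varepsilon\in(0,1)$. Consider the GMRES method of Section 2 on problems (1) of arbitrary size, with $A$ nonsymmetric positive definite and $B$ of full column rank.*

*(i) For all $1\le k\le\ell$, the constant $E_\theta(\ell,k)$ in (4) is the smallest possible.*

*(ii) For positive integers $k$ and $\ell$, some problem has $\mathrm{IT}(\theta)=k$ and $\mathrm{IT}(1)=\ell$ if and only if $k\le\ell\le L_\theta(k)$.*

**Proof.** Since $R(0)=1$, adding the node $0$ with weight $\gamma$ increases every $\mu_j(t)$ by exactly $\gamma$. It also increases the order by one.

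(i) For $\ell<L_\theta(k)$, combine Lemma 4.2, with $j=\ell$, and Lemma 4.1. For $\ell\ge L_\theta(k)$, take $\ell$ positive nodes and add the node $0$ with weight $\gamma\to\infty$. Then $\mu_\ell(1)/\mu_k(\theta)\to1$, and Lemma 4.1 applies again.

(ii) Necessity is (5). For sufficiency, if $k<\ell\le L_\theta(k)$, take the model of Lemma 4.2 with $j=\ell-1$. If $\ell=k$, take only the nodes $1,\dots,k$, each with weight $\Lambda$. In both cases the order is $\ell$. For large $\Lambda$ there is a number $c>1$ such that

$$
\max\{\mu_k(\theta),\mu_\ell(1)\}<c<\min\{\mu_{k-1}(\theta),\ \mu_{\ell-1}(1),\ \varepsilon^2\mu_0\},
$$

where $\mu_0$ is the total weight.

Add the node $0$ with weight $\gamma=(\varepsilon^2\mu_0-c)/(1-\varepsilon^2)>0$. The squared stopping threshold becomes

$$
\varepsilon^2(\mu_0+\gamma)=c+\gamma.
$$

It lies strictly between the new values of $\mu_k(\theta)$ and $\mu_{k-1}(\theta)$, and strictly between those of $\mu_\ell(1)$ and $\mu_{\ell-1}(1)$. The new order is $\ell+1$. For small $\eta$, Lemma 4.1 therefore transfers these strict inequalities to a problem (1). ∎

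The next result shows that a comparison of residuals requires proportional shifts.

**Theorem 4.2.** *Let $\Omega$ and $\Omega'$ be formed from positive shifts with $\alpha/\beta\ne\alpha'/\beta'$. For every $n$ there is a nonsingular problem (1) on which GMRES finds the exact solution in one step with $\Omega+\mathcal A$, but needs at least $n$ steps to do so with $\Omega'+\mathcal A$. Thus no problem-independent inequality of the form (4) holds between these preconditioners, whatever the constant and the norms.*

**Proof.** Take $B=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with distinct $\sigma_r>0$, and $A=\alpha I+B^2/\beta$. After a permutation, $\mathcal A$ is a direct sum of $2\times2$ blocks $\mathcal A_r$, and

$$
\det\big(\mathcal A_r-\lambda\operatorname{diag}(\alpha',\beta')\big)
=\beta'\lambda(\alpha'\lambda-\alpha)+\sigma_r^2(1-\lambda\beta'/\beta). \tag{7}
$$

With $(\alpha,\beta)$ in place of $(\alpha',\beta')$, this vanishes at $\lambda=1$. We may therefore choose $b$, nonzero in every block, with $\mathcal A\Omega^{-1}b=b$. The first method then terminates in one step.

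A common root of (7) for two different $r$ would equal both $\beta/\beta'$ and $\alpha/\alpha'$, which is impossible. The blocks of $\mathcal A\Omega'^{-1}$ thus have disjoint spectra. A nonzero polynomial $q$ with $q(\mathcal A\Omega'^{-1})b=0$ has a root in each of them, so $\deg q\ge n$. ∎

The matrix $A$ in this proof can be made nonsymmetric by appending a decoupled block on which $b$ vanishes.

## 5 Asymptotic analysis of the extremal iteration count

We first locate $\xi_{\ell,k}$ from both sides. Let $P_\ell$ be the Legendre polynomial, and let

$$
G(x)=(1-x^2)^{k/2}\frac{d^kP_\ell}{dx^k}(x)\in\mathcal W_{\ell,k}.
$$

This function is even or odd and is positive just to the left of $1$. It satisfies the associated Legendre equation

$$
\big((1-x^2)G'\big)'+\Big(\ell(\ell+1)-\frac{k^2}{1-x^2}\Big)G=0. \tag{8}
$$

**Lemma 5.1.** *There is $\hat x\in[0,\xi_{\ell,k}]$ such that $G(\hat x)=\|G\|$ and*

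$$
\ell(\ell+1)(1-\hat x^2)\le(k+k^{1/3})^2.
$$

**Proof.** With $x=\tanh s$, equation (8) becomes

$$
G_{ss}+QG=0,\qquad Q(s)=\ell(\ell+1)\operatorname{sech}^2s-k^2.
$$

Let $s_0\ge0$ be the largest critical point of $G$, and put $\hat x=\tanh s_0$. On $(s_0,\infty)$ we have $G>0$ and $G_s<0$. This forces $Q(s_0)>0$, since otherwise $G_{ss}>0$ on that interval.

We now use the classical Sonin argument. On $[0,s_0]$ the function $Q$ is positive and decreasing, so

$$
(G^2+G_s^2/Q)_s=-Q_sG_s^2/Q^2\ge0.
$$

Hence $G(\hat x)=\|G\|$, and Lemma 2.3 gives $\hat x\le\xi_{\ell,k}$.

On $[s_0,\infty)$, the function $V=-G_s/G$ satisfies $V_s=V^2+Q$ and $V(s_0)=0$, and it tends to $k$. For $c>0$, integration by parts gives

$$
\int_{s_0}^\infty Qe^{-2c(s-s_0)}ds=\int_{s_0}^\infty(2cV-V^2)e^{-2c(s-s_0)}ds\le\frac c2 .
$$

Since $\operatorname{sech}s\ge e^{-(s-s_0)}\operatorname{sech}s_0$ for $s\ge s_0$, the left-hand side is at least

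$$
\frac{\ell(\ell+1)(1-\hat x^2)}{2c+2}-\frac{k^2}{2c}.
$$

Therefore $\ell(\ell+1)(1-\hat x^2)\le(1+1/c)(k^2+c^2)$. Take $c=k^{2/3}$. ∎

The next inequality is the usual majorant for weighted polynomials; compare [13, 14]. For $k<\ell$, put

$$
a=\sqrt{1-k^2/\ell^2},\qquad
\Phi(z)=\ell\operatorname{Re}\int_a^z\frac{\sqrt{\zeta^2-a^2}}{1-\zeta^2}\,d\zeta,
$$

where the square root is analytic off $[-a,a]$ and asymptotic to $\zeta$ at infinity.

**Lemma 5.2.** *Let $k<\ell$. Then $|F(z)|\le\|F\|e^{-\Phi(z)}$ for all $F\in\mathcal W_{\ell,k}$ and all complex $z\ne\pm1$. Moreover, $\xi_{\ell,k}<a$.*

**Proof.** Including the factor $\ell$, the integrand has residue $-k/2$ at both $1$ and $-1$. It is purely imaginary on the cut and behaves like $-\ell/\zeta$ at infinity. Thus $\Phi$ is single-valued and harmonic off $[-a,a]\cup\{\pm1\}$, and it extends continuously by $0$ to $[-a,a]$.

In $\log|F|+\Phi$, the singularities of $\Phi$ at $\pm1$ cancel those of the weight. This function is therefore subharmonic off $[-a,a]$, and it is bounded above at infinity. The maximum principle proves the inequality.

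Since $\Phi>0$ on $(a,1)$, we have $\xi_{\ell,k}\le a$. Equality would give $T(a+s)=1-O(s^2)$. This contradicts the inequality, because $\Phi(a+s)\sim cs^{3/2}$ with $c>0$ as $s\downarrow0$. ∎

**Theorem 5.1.** *For all $\theta>1$ and $k\ge1$,*

$$
\theta k<L_\theta(k)\le\lceil\theta(k+k^{1/3})\rceil .
$$

*In addition, $L_2(k)\le3k$.*

**Proof.** We have $\xi_{k,k}=0$. For $k<\ell\le\theta k$, Lemma 5.2 gives $\xi_{\ell,k}<a\le x_\theta$. For $\ell\ge\theta(k+k^{1/3})$, Lemma 5.1 gives $1-\xi_{\ell,k}^2\le\theta^{-2}$. This proves both bounds.

For $\theta=2$, consider

$$
g(z)=\frac{(1+2z)(1+z^2/2)}{(1+z)^3},\qquad |g(iy)|^2=1-\frac{27y^4}{4(1+y^2)^3}.
$$

Then $g^k\in\mathcal M_{3k,k}$ is bounded by $1$ on the imaginary axis. By (6), this is impossible if $3k<L_2(k)$. ∎

To find the second term of $L_\theta(k)$, we introduce the comb domain and the scale

$$
D=\mathbb C\setminus\bigcup_{j=0}^\infty\big((-\infty,0]+i\pi j\big),\qquad
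\delta=\Big(\frac{k^4}{2a\ell^6}\Big)^{1/3}.
$$

We recall three facts about the Airy function [18, Chapter 9]:

- Every solution of $\varphi''=z\varphi$ that is bounded on $[0,\infty)$ is a multiple of $\operatorname{Ai}$.
- As $x\to+\infty$, $\log\operatorname{Ai}(x)=-\frac23x^{3/2}+O(\log x)$.
- The maximum of $|\operatorname{Ai}|$ on $\mathbb R$ is attained only at $-\tau_0$, where $\tau_0=1.0187\ldots$.

**Theorem 5.2.** *There is exactly one entire function $f$, real on $\mathbb R$, such that*

*(a) a branch of $\log f$ maps $\mathbb H$ conformally onto $D$;*

*(b) $\log|f(x)|=-\frac23x^{3/2}+o(x^{1/2})$ as $x\to+\infty$.*

*The equation $f(x)=1$ has a largest real solution $-\tau$, and $0<\tau\le\tau_0$. If $k\to\infty$ and $\ell/k\to\theta\in(1,\infty)$, then*

$$
T_{\ell,k}(a+\delta z)\to f(z)\ \text{ locally uniformly in }\mathbb C,\qquad
\frac{\xi_{\ell,k}-a}{\delta}\to-\tau . \tag{9}
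$$

**Proof.** Take any sequence with $k\to\infty$ and $\ell/k\to\theta$. Then $a\to x_\theta\in(0,1)$, and $\delta$ has exact order $k^{-2/3}$.

*Step 1: compactness.* The functions $T(a+\delta z)$ and $G(a+\delta z)/\|G\|$ are analytic on discs that exhaust $\mathbb C$. The definition of $\delta$ is equivalent to

$$
2a\ell^2\delta^3=(1-a^2)^2. \tag{10}
$$

It follows that $\Phi(a+\delta z)\to\frac23\operatorname{Re}z^{3/2}$ locally uniformly, with the principal branch. By Lemma 5.2, both families are locally bounded. Also $0\le\hat x\le\xi_{\ell,k}<a$, and Lemma 5.1 gives

$$
a^2-\hat x^2\le\frac{(k+k^{1/3})^2-k^2}{\ell^2}=O(\delta).
$$

Along a subsequence, the two families therefore converge to entire functions $f$ and $\varphi$, and

$$
\frac{\xi_{\ell,k}-a}\delta\to-\tau,\qquad \frac{\hat x-a}\delta\to-\hat\tau,\qquad 0\le\tau\le\hat\tau .
$$

Both limit functions are bounded in modulus by $\exp(-\frac23\operatorname{Re}z^{3/2})$, and hence by $1$ on $\mathbb R$. They satisfy $f(-\tau)=\varphi(-\hat\tau)=1$ and $f'(-\tau)=0$.

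If $\tau=0$, then $f(s)=1-O(s^2)$, which contradicts $f(s)\le\exp(-\frac23s^{3/2})$ for small $s>0$. So $\tau>0$. On $[-\tau,\infty)$ the function $f$ is nonincreasing. Being analytic and nonconstant, it is strictly decreasing there. Thus $-\tau$ is the largest real solution of $f=1$.

*Step 2: property (b).* Equation (8) can be written as

$$
(1-x^2)G''-2xG'+\Big(\ell+\ell^2\frac{a^2-x^2}{1-x^2}\Big)G=0 .
$$

Substitute $x=a+\delta z$ and multiply by $\delta^2/(1-a^2)$. By (10) and $\ell\delta^2\to0$, the limit equation is $\varphi''=z\varphi$. Hence $\varphi=\operatorname{Ai}/\operatorname{Ai}(-\tau_0)$ and $\hat\tau=\tau_0$. Applying (2) to $G$ and passing to the limit, we obtain

$$
\frac{\operatorname{Ai}(x)}{\operatorname{Ai}(-\tau_0)}\le f(x)\le e^{-\frac23x^{3/2}}\qquad(x\ge0). \tag{11}
$$

This proves (b).

*Step 3: property (a).* We describe $\log T$ as in [15, Section 2]. By alternation, the polynomial factor of $T$ has $d$ simple zeros $t_1>\dots>t_d$ in $(-1,1)$. Take the branch of $\log T$ in $\mathbb H$ that is real on $(t_1,1)$. Its derivative

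$$
\frac{k/2}{z-1}+\frac{k/2}{z+1}+\sum_{r=1}^d\frac1{z-t_r}
$$

has negative imaginary part in the convex set $\mathbb H$. So $\log T$ is univalent.

The zeros divide $(-1,1)$ into $d+1$ intervals. From right to left, $\operatorname{Im}\log T$ equals $0,\pi,\dots,d\pi$ on them. On each interval, the real part rises from $-\infty$ to $0$ and returns to $-\infty$. The rays $(1,\infty)$ and $(-\infty,-1)$ are mapped onto the horizontal lines at heights $-k\pi/2$ and $(d+k/2)\pi$. The image of $\mathbb H$ is therefore

$$
D_{\ell,k}=\Big\{w:-\frac{k\pi}2<\operatorname{Im}w<\Big(d+\frac k2\Big)\pi\Big\}\setminus\bigcup_{j=0}^d\big((-\infty,0]+i\pi j\big).
$$

By Hurwitz's theorem, $f$ has no zeros in $\mathbb H$. Since $f(0)>0$ and $\log T(a)$ is real, the maps $\log T(a+\delta z)$ converge locally uniformly in $\mathbb H$ to a branch of $\log f$.

By Carathéodory's kernel theorem [19, Section 1.4], a nonconstant locally uniform limit of conformal maps is a conformal map onto the kernel of their images. Here $k$ and $d$ tend to infinity, so $D_{\ell,k}$ eventually coincides with the connected open set $D$ on each bounded set. The kernel is $D$, which proves (a).

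*Step 4: uniqueness.* Suppose that $f_1$ and $f_2$ satisfy (a) and (b). By (a), $f_2=f_1\circ\psi$ in $\mathbb H$ for a Möbius automorphism $\psi$ of $\mathbb H$. This identity continues analytically to all points other than the pole of $\psi$. A finite pole would make $f_1$ bounded near infinity, contrary to Liouville's theorem. So $\psi(z)=c_1z+c_2$ with $c_1>0$ and $c_2$ real.

Now (b) gives $(c_1x+c_2)^{3/2}=x^{3/2}+o(x^{1/2})$, whence $c_1=1$ and $c_2=0$. All subsequential limits in Step 1 thus agree, for every $\theta$, and (9) follows. ∎

**Theorem 5.3.** *Fix $\theta>1$, and put $\omega_k=((\theta^3-\theta)k/2)^{1/3}$. As $k\to\infty$,*

$$
L_\theta(k)=\theta k+(\tau+o(1))\,\omega_k .
$$

*If also $(\ell-\theta k)/\omega_k\to s\in\mathbb R$, then*

$$
E_\theta(\ell,k)\to\frac1{f(-\min\{s,\tau\})}.
$$

**Proof.** Suppose that $(\ell-\theta k)/\omega_k\to s$. From $a^2-x_\theta^2=(\ell^2-\theta^2k^2)/(\theta^2\ell^2)$ and the definition of $\delta$, we get

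$$
a-x_\theta=(1+o(1))\frac{\ell-\theta k}{\theta^3kx_\theta},\qquad
\theta^3kx_\theta\,\delta=(1+o(1))\,\omega_k .
$$

Hence $(x_\theta-a)/\delta\to-s$. The limit of $E_\theta$ now follows from (3) and (9).

Also by (9), for large $k$ we have $\xi_{\ell,k}<x_\theta$ if $s<\tau$, and $\xi_{\ell,k}>x_\theta$ if $s>\tau$. Since $\xi_{\ell,k}$ is nondecreasing in $\ell$, this proves the formula for $L_\theta(k)$. ∎

**Remark 5.1.** Take $\theta=2$ and $s=0$. By (11),

$$
1<\lim_{k\to\infty}E_2(2k,k)=\frac1{f(0)}\le\frac{\operatorname{Ai}(-\tau_0)}{\operatorname{Ai}(0)}<1.51 .
$$

For large $k$, the GSS residual after $2k$ steps is therefore at most $1.51$ times the MGSSP residual after $k$ steps, on every problem. The further $(\tau+o(1))(3k)^{1/3}$ steps reduce this factor to $1$. In contrast, if $\ell/k$ tends to a limit in $(1,2)$, then Lemma 5.2 gives $E_2(\ell,k)\ge e^{\Phi(x_2)}$ for large $k$, and this grows exponentially in $k$.

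## 6 Examples

**Example 6.1.** For $k=1$ we have $T_{\ell,1}(\cos\phi)=\sin\ell\phi$, so

$$
L_\theta(1)=\Big\lceil\frac{\pi}{2\arcsin(1/\theta)}\Big\rceil,\qquad L_2(1)=3 .
$$

For $k=2$, let $C_\ell$ be the Chebyshev polynomial of the first kind. The function $-C_\ell(x\cos\frac\pi{2\ell})$ vanishes at $\pm1$ and has $\ell-1$ alternation points. It therefore equals $T_{\ell,2}$, and

$$
\xi_{\ell,2}=\frac{\cos(\pi/\ell)}{\cos(\pi/(2\ell))}.
$$

Since $\xi_{5,2}=0.850\ldots<\sqrt3/2$, we obtain $L_2(2)=6$. By Theorem 4.1, GSS can need exactly three times as many steps as MGSSP when $k=1$ or $k=2$. For long runs the extremal ratio is close to $2$. For instance, $2001\le L_2(1000)\le2020$.

**Example 6.2.** The parameter range in [7] includes $\alpha=0$, for which the norm of Section 2 is undefined. Let $\alpha=0$ and $\beta>0$, and choose an initial guess that satisfies the first block equation of (1). With $S=B^TA^{-1}B$, block elimination gives

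$$
\mathcal A\mathcal P_t^{-1}\begin{pmatrix}0\\r\end{pmatrix}=\begin{pmatrix}0\\S(\beta I+tS)^{-1}r\end{pmatrix}.
$$

The Euclidean GMRES residuals thus have the form in Lemma 2.1 with $K=S/\beta$. Since $S+S^T$ is positive semidefinite, (4) and (5) hold in the Euclidean norm.

If $A$ is also symmetric, the upper bound improves. Let $k=\mathrm{IT}(\theta)$ and $\ell=\lceil L_{\sqrt\theta}(2k)/2\rceil$. Apply Lemma 3.2 with $(\sqrt\theta,2\ell,2k)$ in place of $(\theta,\ell,k)$, and substitute $z=y^2$. This yields an element of $\mathcal M_{\ell,k}$ that is bounded by $1$ on $[0,\infty)$. As $K$ is symmetric positive semidefinite, we conclude that

$$
\mathrm{IT}(1)\le\big\lceil L_{\sqrt\theta}(2k)/2\big\rceil=\sqrt\theta\,k+O(k^{1/3}).
$$

## 7 Conclusions

For full GMRES with exact right preconditioning, in the norm weighted by the inverse shifts, MGSSP never needs more steps than GSS with the same positive parameters. If MGSSP needs $k$ steps, GSS can need any number from $k$ to

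$$
L_2(k)=2k+(\tau+o(1))(3k)^{1/3},
$$

and no other. The ordering observed in [7] is thus, in this setting, a general consequence of halving the shifts.

For unequal shifts and the Euclidean norm, our residual inequalities carry the factor $\chi$, which is below $1.16$ for the parameters in the GMRES tables of [7]. We have not determined the attainable pairs in that norm. Left preconditioning, restarts and inexact inner solves are not covered. We also do not know a closed form for $\tau$.
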